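# Sharp computational thresholds for rank constrained least squares semidefinite programming and linear dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supervised distance preserving projection (SDPP) leads to a rank constrained least squares semidefinite program (RCLSSDP) with $p$ rank-one measurements. In this paper, we determine how well it can be solved in polynomial time. A simple method is to solve the convex relaxation and project the solution at random. We prove that this method is optimal, leading constants included, even when the data can be fitted exactly in dimension one. If every measurement must be met within a fixed relative error $\varepsilon\in(0,1)$, the threshold dimension is $(1+o(1))\ln p/\kappa(\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Here $\kappa(\varepsilon)\sim\varepsilon^2/4$ is the Gaussian exponent in the Johnson–Lindenstrauss lemma. For least squares in dimension $r$, the threshold relative residual is $2/(r+2)$. Beating it is NP-hard for polylogarithmic $r$ and quasi-NP-hard for almost polynomial $r$. As a consequence of the first result, the least dimension of a near-isometric linear embedding of $n$ points is hard to approximate within a factor $o(\log n)$.

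## 1 Introduction

A dimension reduction (DR) method that adapts to the data is expected to need fewer dimensions than a random projection. One such method is the SDPP of Zhu, Similä and Corona [1]. Given covariates $x_1,\dots,x_n\in\mathbb R^d$, responses $y_1,\dots,y_n$ and neighborhoods $\mathcal N(x_i)$, it solves

$$
\min_{P\in\mathbb R^{d\times r}}\ \frac1n\sum_{i=1}^n\sum_{x_j\in\mathcal N(x_i)}\Big(\|P^\top(x_i-x_j)\|^2-\|y_i-y_j\|^2\Big)^2. \tag{1}
$$

Ding, Song and Yu [2] pointed out that earlier semidefinite formulations of (1) discard the rank constraint. They kept it, and designed an inexact proximal difference-of-convex algorithm (s-iPDCA) that converges to a stationary point of a penalized RCLSSDP. This leaves open how much an efficient algorithm can gain by keeping the constraint. If a very good low dimensional projection exists, can one find a projection that is better than a random one?

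Random projection is well understood. The Johnson–Lindenstrauss (JL) lemma [3,4] preserves $p$ squared lengths within a factor $1\pm\varepsilon$ in dimension $O(\varepsilon^{-2}\log p)$. Barvinok [5] and So, Ye and Zhang [6] used the same idea to reduce the rank of semidefinite solutions. Larsen and Nelson [7,8] proved that the order of the JL bound is optimal. Burr, Gao and Knoll [9] found the leading constant for data-oblivious maps, and Bartal, Fandina and Larsen [10] treated average errors. The lower bounds in [7,8,10] concern data for which no better embedding exists. They do not limit methods such as [2,11,12] on data that do have a much better embedding.

Several computational lower bounds are also known. Matoušek and Sidiropoulos [13] studied distortion in fixed dimension. For approximate low rank matrix completion, Hardt et al. [14] and Chawin and Haviv [15] proved hardness with rank gaps that do not grow with the instance. The closest work is that of Guruswami, Raghavendra, Saket and Wu [16], continued by Briët, Regev and Saket [17]. The theorem of [16] on $L_4$ subspace approximation is essentially the case $r=1$ of our least squares result, and an averaging argument extends it to constant $r$. Its proof uses Smooth Label Cover, whose size is polynomial only for constant accuracy. We are not aware of an earlier hardness result for linear DR that reaches the order $\log p$.

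The contributions of this paper have three parts.

Firstly, we show that the JL bound, with its exact constant, is the threshold for polynomial time. For $\varepsilon\in(0,1)$, put

$$
\Phi(x)=\frac{x-1-\ln x}{2},\qquad \mu=\frac{2\varepsilon}{\ln\frac{1+\varepsilon}{1-\varepsilon}},\qquad \kappa(\varepsilon)=\Phi\Big(\frac{1+\varepsilon}{\mu}\Big)=\Phi\Big(\frac{1-\varepsilon}{\mu}\Big). \tag{2}
$$

Then $\kappa(\varepsilon)=\varepsilon^2/4+O(\varepsilon^4)$. Suppose that an exact projection to one dimension exists. Relative error $\varepsilon$ can then be reached efficiently in dimension $(1+\eta)\ln p/\kappa(\varepsilon)$, for any fixed $\eta>0$ and large $p$. It cannot be reached efficiently in dimension $(1-\eta)\ln p/\kappa(\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).

Secondly, we show that the best relative residual that can be guaranteed for (1) on such data is $2/(r+2)$, also when $r$ grows with the instance (Theorem 1).

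Finally, we show that the approximability of the least dimension of a near-isometric linear embedding of $n$ points is $\Theta(\log n)$ (Theorem 3).

All three results come from one reduction. It takes the linear consistency constraints from [16] and the layered questions from Dinur, Guruswami, Khot and Regev [18]. The new ingredients are measurements built from random cuts and stopped random walks on a forest of labels, together with their large deviation analysis. No smoothness of the underlying game is needed.

We use the following notation. The cone of $d\times d$ positive semidefinite matrices is $\mathcal S^d_+$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a random vector, $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. In a rooted forest, $\alpha\prec\beta$ means that $\alpha$ is a proper ancestor of $\beta$. An antichain is a set of pairwise incomparable nodes.

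## 2 The rank constrained model and random projection

List the neighboring pairs in (1) as $1,\dots,p$. Let $\tau_i$ be the covariate difference and $b_i$ the squared response distance of pair $i$. Up to a constant factor, the objective is

$$
J(P)=\frac1p\sum_{i=1}^p\big(\|P^\top\tau_i\|^2-b_i\big)^2. \tag{3}
$$

Put $\bar J(U)=\frac1p\sum_i(\tau_i^\top U\tau_i-b_i)^2$, so that $J(P)=\bar J(PP^\top)$. The RCLSSDP minimizes $\bar J$ over the matrices in $\mathcal S^d_+$ of rank at most $r$. Its convex relaxation minimizes $\bar J$ over all of $\mathcal S^d_+$. We call $P$ *$\varepsilon$-accurate* if

$$
(1-\varepsilon)b_i\le\|P^\top\tau_i\|^2\le(1+\varepsilon)b_i,\qquad i=1,\dots,p.
$$

A *unit instance* has rational $\tau_i$ and $b_i=1$ for all $i$, so that $J(0)=1$. It is *rank-one solvable* if some $x\in\mathbb R^d$ satisfies $\langle x,\tau_i\rangle=\pm1$ for all $i$. Our hard instances are unit instances, and these occur in the simplest use of the SDPP.

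**Proposition 1.** *Every unit instance is an instance of (1) with $n=2p$, responses in $\{0,1\}$, and $\mathcal N(x_i)$ consisting of the nearest neighbor of $x_i$.*

*Proof.* Take a vector $v$ with $\|v\|>3\max_i\|\tau_i\|$. Set $x_{2i-1}=iv$, $x_{2i}=iv+\tau_i$, $y_{2i-1}=0$ and $y_{2i}=1$. The two points of each pair are each other's nearest neighbors, so (1) equals (3). ∎

We first record the guarantees of the standard method [3–6].

> **Algorithm 1.** Convex relaxation with random projection
>
> **Step 0.** Choose the dimension $r$.
>
> **Step 1.** Compute a minimizer $U$ of $\bar J$ over $\mathcal S^d_+$.
>
> **Step 2.** For least squares, return $P=(r+2)^{-1/2}U^{1/2}\Gamma$, where $\Gamma\in\mathbb R^{d\times r}$ has independent uniform $\pm1$ entries. For $\varepsilon$-accuracy, return $P=(\mu/r)^{1/2}U^{1/2}\Gamma$, where $\Gamma$ has independent standard Gaussian entries.

**Proposition 2.** *The following statements hold.*

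*(1) The first output satisfies $\mathbb EJ(P)\le\frac{2}{r+2}J(0)+\frac r{r+2}\bar J(U)$.*

*(2) If $\bar J(U)=0$ and $r\ge\ln(4p)/\kappa(\varepsilon)$, the second output is $\varepsilon$-accurate with probability at least $1/2$.*

*Proof.* For (1), let $a_i=\tau_i^\top U\tau_i$. Every vector $v$ satisfies $\mathbb E\|\Gamma^\top v\|^2=r\|v\|^2$ and $\mathbb E\|\Gamma^\top v\|^4\le r(r+2)\|v\|^4$. Hence

$$
\mathbb E\big(\|P^\top\tau_i\|^2-b_i\big)^2\le\frac r{r+2}(a_i-b_i)^2+\frac2{r+2}b_i^2 .
$$

For (2), $\|P^\top\tau_i\|^2$ has the law of $b_i\mu\chi_r^2/r$. By the Chernoff bound and (2), each of the $2p$ inequalities fails with probability at most $e^{-r\kappa(\varepsilon)}$. ∎

Step 1 can be carried out to any prescribed accuracy in polynomial time, at an arbitrarily small loss in these bounds. The first output can be derandomized by conditional expectations. It gives an $r/(r+2)$ approximation to the largest possible decrease $J(0)-J(P)$.

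When the relaxation fits the data exactly, local search has the same guarantee. The proof tests the Hessian along a random projection of the semidefinite solution, an idea taken from Mei et al. [19].

**Proposition 3.** *If $\bar J(U)=0$ for some $U\in\mathcal S^d_+$, then every second-order stationary point $P$ of (3) satisfies $J(P)\le\frac2{r+2}J(0)$.*

*Proof.* Let $a_i=\|P^\top\tau_i\|^2$. Stationarity in the direction $P$ gives $\langle a-b,a\rangle=0$, so $pJ(P)=\|b\|^2-\langle a,b\rangle$. The second-order condition in a direction $V$ is

$$
\sum_i\Big(2\langle P^\top\tau_i,V^\top\tau_i\rangle^2+(a_i-b_i)\|V^\top\tau_i\|^2\Big)\ge0 .
$$

Averaging over $V=U^{1/2}\Gamma$ with Gaussian $\Gamma$ gives $(r+2)\langle a,b\rangle\ge r\|b\|^2$. ∎

**Remark 1.** The penalized objective of [2] dominates $\bar J$, equals it on matrices of rank at most $r$, and does not increase along the stability centers of s-iPDCA. Suppose that s-iPDCA is started from the first output of Algorithm 1, with a fixed penalty parameter. Then every stability center of rank at most $r$ keeps the guarantee of Proposition 2(1).

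## 3 A reduction from projection games

### 3.1 Framework of the reduction

A *projection game* $\mathcal G$ consists of a bipartite multigraph $(V_0,V_1,E)$ without isolated vertices, alphabets $\Sigma_0$ and $\Sigma_1$, and a map $\pi_e:\Sigma_1\to\Sigma_0$ for each edge $e=(e^0,e^1)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(e^1))=\ell(e^0)$. The value $\operatorname{val}(\mathcal G)$ is the largest fraction of edges satisfied by a labeling. The size $N$ bounds $|E|$, $|\Sigma_0|$ and $|\Sigma_1|$. We use two published results.

**Lemma 1.** *(1) (Dinur and Steurer [20]) For every constant $C$, it is NP-hard to distinguish $\operatorname{val}(\mathcal G)=1$ from $\operatorname{val}(\mathcal G)\le(\log N)^{-C}$.*

*(2) (The PCP theorem and Raz [21]) For every $t\ge1$, a 3SAT formula of size $N_0$ can be transformed in time $N_0^{O(t)}$ into a projection game. Its value is $1$ if the formula is satisfiable, and at most $2^{-t}$ otherwise.*

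Fix a constant $T\ge3$. For $1\le j\le T$, a *question* of level $j$ is an element of $V_1^{j-1}\times V_0^{T-j}$. Its *answers* are the elements of $\Sigma_1^{j-1}\times\Sigma_0^{T-j}$. A *node* is a question together with one of its answers. Let $d$ be the number of nodes, and index the coordinates of $\mathbb R^d$ by them.

A *chain* is a tuple $c=(e_1,\dots,e_{T-1})\in E^{T-1}$. It selects one question of each level:

$$
q_j(c)=(e_1^1,\dots,e_{j-1}^1,e_j^0,\dots,e_{T-1}^0).
$$

The nodes of these $T$ questions form a forest $\mathcal F_c$ with roots at level $1$. The parent of a node of level $j+1$ is the node of $q_j(c)$ obtained by applying $\pi_{e_j}$ to the $j$th coordinate of the answer. Nodes of level $T$ are called *terminal*.

Let $\mathcal H\subseteq\mathbb R^d$ be the subspace defined by the equations

$$
x_\alpha=\sum_{\beta\text{ a child of }\alpha\text{ in }\mathcal F_c}x_\beta \tag{4}
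$$

for all chains $c$ and all nonterminal $\alpha\in\mathcal F_c$. Its orthogonal projector $\Pi_{\mathcal H}$ is rational and computable in polynomial time. A *sign pattern* $f$ assigns $\pm1$ to each terminal node of $\mathcal F_c$. It defines the measurement

$$
\tau(c,f)=\Pi_{\mathcal H}\sum_{\alpha\in\mathcal F_c\text{ terminal}}f(\alpha)\,\mathbf e_\alpha ,
$$

where the $\mathbf e_\alpha$ are the standard unit vectors.

Given $P\in\mathbb R^{d\times r}$, let $z_\alpha\in\mathbb R^r$ be row $\alpha$ of $\Pi_{\mathcal H}P$. These vectors satisfy (4), and

$$
Y:=P^\top\tau(c,f)=\sum_{\alpha\in\mathcal F_c\text{ terminal}}f(\alpha)z_\alpha. \tag{5}
$$

We call $w_\alpha=\|z_\alpha\|^2$ the *weight* of $\alpha$. The weight of a question is the sum of the weights of its nodes, and $W_j(c)$ denotes the weight of $q_j(c)$. For any nonnegative weights $w$, put

$$
\operatorname{Col}_c(w)=\sum_{\alpha\prec\beta\text{ in }\mathcal F_c}w_\alpha w_\beta .
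$$

**Proposition 4.** *The following statements hold.*

*(1) If $\operatorname{val}(\mathcal G)=1$, every unit instance made of measurements $\tau(c,f)$ is rank-one solvable.*

*(2) Let $w$ be any nonnegative weights for which every question has weight at most $\Lambda$. Then a uniformly random chain satisfies $\mathbb E\operatorname{Col}_c(w)\le\binom T2\Lambda^2\operatorname{val}(\mathcal G)$.*

*Proof.* For (1), a labeling that satisfies all edges gives one answer to each question. In every $\mathcal F_c$, the chosen nodes form a path from a root to a terminal node. Their indicator vector $x$ therefore lies in $\mathcal H$, and $\langle x,\tau(c,f)\rangle=\pm1$.

For (2), choose an answer to each question independently, so that node $\alpha$ is chosen with probability at least $w_\alpha/\Lambda$. Fix these choices, two levels $i<j$, and all edges of $c$ except $e_i$. Then $q_i(c)$ depends only on $e_i^0$, and $q_j(c)$ depends only on $e_i^1$. The $i$th coordinates of their answers thus define a labeling of $\mathcal G$. If the two chosen nodes are comparable, this labeling satisfies $e_i$. Hence the levels $i$ and $j$ contribute at most $\Lambda^2\operatorname{val}(\mathcal G)$ to $\mathbb E\operatorname{Col}_c(w)$. ∎

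### 3.2 Three kinds of sign patterns

Fix a chain $c$. We define $T+2$ probability laws on its sign patterns. Below, the $\sigma_\alpha$ are independent uniform signs attached to the nodes.

**Level patterns.** Fix a level $j$. Give each terminal node the sign $\sigma_\alpha$ of the level $j$ node on its path. By (4) and (5),

$$
Y=\sum_{\alpha\text{ of level }j}\sigma_\alpha z_\alpha .
$$

**Cut patterns.** Mark each node of level $j$ independently with probability $1/(T-j+1)$. Let $\mathcal C$ be the set of marked nodes without a marked proper ancestor. The path of each terminal node contains exactly one node $\alpha\in\mathcal C$, and the terminal node receives the sign $\sigma_\alpha$. Thus

$$
Y=\sum_{\alpha\in\mathcal C}\sigma_\alpha z_\alpha .
$$

We have

$$
\Pr(\alpha\in\mathcal C)=\frac1T,\qquad \Pr(S\subseteq\mathcal C)\ge T^{-|S|}\quad\text{for every antichain }S. \tag{6}
$$

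The equality is a telescoping product. For the inequality, the event $S\subseteq\mathcal C$ asks that the nodes of $S$ be marked and their proper ancestors be unmarked. These demands are compatible, and a shared ancestor is counted only once.

**Walk patterns.** These patterns produce a sign from many small Gaussian steps. Stopped walks of this kind also appear in semidefinite rounding [22].

Let $h=T^{-1/4}$, and let $g_1,\dots,g_T$ be independent standard Gaussians. Define

$$
s_0=0,\qquad a_j=h\,\mathbf 1\{|s_{j-1}|<1\},\qquad s_j=s_{j-1}+a_jg_j,\qquad F=\operatorname{sign}(s_T).
$$

If $|s_T|<1$, the walk has never stopped, so $s_T=h\sum_jg_j$. Otherwise $|F-s_T|\le h\max_j|g_j|$. Consequently,

$$
\omega_T:=\mathbb E(F-s_T)^2\le\Pr\Big(\Big|h\sum_jg_j\Big|<1\Big)+h^2\,\mathbb E\max_jg_j^2\longrightarrow0\quad(T\to\infty).
$$

Let $\xi_j=\mathbb E[F\mid g_1,\dots,g_j]-\mathbb E[F\mid g_1,\dots,g_{j-1}]$. Since $\mathbb EF=0$ and martingale differences are orthogonal,

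$$
F=\sum_j\xi_j,\qquad|\xi_j|\le2,\qquad\sum_j\mathbb E\xi_j^2=1,\qquad\sum_j\mathbb E(\xi_j-a_jg_j)^2=\omega_T. \tag{7}
$$

Now attach an independent standard Gaussian $g_\alpha$ to each node. Give each terminal node the value of $F$ along its path. For a node $\alpha$ of level $j$, let $\xi_\alpha$ and $a_\alpha$ be the values of $\xi_j$ and $a_j$ along the path to $\alpha$. By (4) and (5),

$$
Y=\sum_{\alpha\in\mathcal F_c}\xi_\alpha z_\alpha. \tag{8}
$$

Each $\xi_\alpha$ has mean zero given all Gaussians other than $g_\alpha$. In particular, the $\xi_\alpha$ are pairwise orthogonal.

## 4 Hardness analysis

We treat the least squares error first, since it needs only the cut patterns. We then treat the uniform error and apply the result to linear embeddings.

### 4.1 Least squares error

In this subsection $T=3$. The next proposition says that, when the game has small value, every linear functional has a fourth moment almost as large as that of a Gaussian with the same variance.

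**Proposition 5.** *Suppose that $\operatorname{val}(\mathcal G)\le s$, and put $\delta=36s^{1/3}$. Let $c$ be a uniformly random chain and $f$ a cut pattern. The following statements hold.*

*(1) If $r=1$, then $\mathbb EY^4\ge(3-\delta)(\mathbb EY^2)^2$ for every $P$.*

*(2) For every $r$ and $P$, we have $\mathbb E(\|Y\|^2-1)^2\ge\frac2{r+2}-\delta$.*

*Proof.* For (1), we may assume $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. Put

$$
m=\mathbb E[Y^2\mid c]=\tfrac13(W_1+W_2+W_3).
$$

Then $\mathbb Em=1$ and $\mathbb Em^2\le3$. By (6), with sums over ordered pairs,

$$
\begin{aligned}
\mathbb E[Y^4\mid c]&=\sum_\alpha\Pr(\alpha\in\mathcal C)w_\alpha^2+3\sum_{\alpha\ne\beta}\Pr(\alpha,\beta\in\mathcal C)w_\alpha w_\beta\\
&\ge\frac13\Big(\sum_\alpha w_\alpha^2+\sum_{\substack{\alpha\neq\beta\\ \text{incomparable}}}w_\alpha w_\beta\Big).
\end{aligned}
$$

The last expression is nondecreasing in the weights. Let $\tilde w$ be obtained by setting to zero all weights in the questions of weight greater than $\Lambda$. Define $\tilde m$ from $\tilde w$ as $m$ is defined from $w$. Then

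$$
\mathbb E[Y^4\mid c]\ge3\tilde m^2-\tfrac23\operatorname{Col}_c(\tilde w).
$$

Moreover,

$$
\mathbb E(m-\tilde m)\le\frac1{3\Lambda}\sum_j\mathbb EW_j^2\le\frac{3\,\mathbb Em^2}{\Lambda}\le\frac9\Lambda .
$$

Hence $\mathbb E\tilde m^2\ge2\mathbb E\tilde m-1\ge1-18/\Lambda$. Proposition 4(2) now gives

$$
\mathbb EY^4\ge3-54/\Lambda-2\Lambda^2s .
$$

Taking $\Lambda=3s^{-1/3}$ proves (1).

For (2), we may assume $\delta\le1$. Let $M=\mathbb EYY^\top$. Apply (1) to the single column $Pg$, and average over a standard Gaussian $g\in\mathbb R^r$. This gives

$$
3\,\mathbb E\|Y\|^4\ge(3-\delta)\big((\operatorname{tr}M)^2+2\|M\|_F^2\big)\ge(3-\delta)\frac{r+2}{r}(\operatorname{tr}M)^2 .
$$

Since $\mathbb E\|Y\|^2=\operatorname{tr}M$, minimizing over this number yields

$$
\mathbb E(\|Y\|^2-1)^2\ge1-\frac{r}{(r+2)(1-\delta/3)}\ge\frac2{r+2}-\delta .\qquad∎
$$

**Theorem 1 (Least squares threshold).** *Fix $\eta\in(0,1)$ and $C>0$. Consider the problem of distinguishing rank-one solvable unit instances from unit instances that satisfy*

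$$
\inf_{P\in\mathbb R^{d\times r}}J(P)\ge(1-\eta)\frac2{r+2}\qquad\text{for every }r\le R(p).
$$

*(1) For $R(p)=(\log p)^C$, this problem is NP-hard.*

*(2) For $R(p)=2^{(\log p)^{1-\eta}}$, it has no polynomial time algorithm unless every problem in NP can be solved in quasi-polynomial time.*

*Proof.* The mark and sign of a node are determined by one uniform variable on a set of $12$ elements. Each term of $Y=\sum_\alpha\mathbf 1\{\alpha\in\mathcal C\}\sigma_\alpha z_\alpha$ involves at most three of these variables. Thus the moments of $Y$ up to order four are unchanged if the variables are only $12$-wise independent.

Such a sample space of size $N^{O(1)}$ can be constructed in polynomial time. One takes the product of the usual polynomial constructions in characteristics $2$ and $3$ [23].

List $\tau(c,f)$ for every chain and every point of this sample space. The resulting unit instance has $p\le N^{O(1)}$ and $J(P)=\mathbb E(\|Y\|^2-1)^2$. It is rank-one solvable when $\operatorname{val}(\mathcal G)=1$. By Proposition 5, it remains to choose the soundness $s$ so that $s^{1/3}R(p)\to0$.

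For (1), use Lemma 1(1) with $s=(\log N)^{-3C-1}$. For (2), use Lemma 1(2) with $t=\lceil(\log N_0)^{2/\eta}\rceil$. Then $\log p=O(t^{1+\eta/2})$, so $(\log p)^{1-\eta}=o(t)$. ∎

In particular, for each fixed $r$, it is NP-hard to improve the approximation ratio $r/(r+2)$ of Algorithm 1 by any constant.

### 4.2 Uniform error

Fix $\varepsilon\in(0,1)$. Write $\kappa=\kappa(\varepsilon)$ and

$$
\mathcal B=\big\{y\in\mathbb R^r:\ \big|\|y\|^2-1\big|>\varepsilon\big\}.
$$

We need a lower bound of about $e^{-\kappa r}$ for $\Pr(Y\in\mathcal B)$. A central limit theorem for the whole sum $Y$ does not detect events this rare. The next proposition shows that a mean square Gaussian approximation is enough, provided that it holds for small independent pieces.

**Proposition 6.** *For every $\eta>0$ there are $\gamma>0$ and $r_0$, depending only on $\varepsilon$ and $\eta$, with the following property. Let $r\ge r_0$ and $y\in\mathbb R^r$. Let $(X_i,G_i)$, $1\le i\le m$, be independent pairs of centered random vectors in $\mathbb R^r$, with each $G_i$ Gaussian. Suppose that*

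$$
\max_i\mathbb E\|G_i\|^2\le\frac\gamma r,\qquad\|y\|^2+\sum_i\mathbb E\|X_i-G_i\|^2\le\gamma. \tag{9}
$$

*Then $\Pr\big(y+\sum_iX_i\in\mathcal B\big)\ge e^{-(\kappa+\eta)r}$.*

*Proof.* We change the joint law of the pieces so that their sum is dilated while each piece keeps its own law. All implied constants depend only on $\varepsilon$ and $\eta$.

By adding unused Gaussian coordinates, we can realize the pairs as

$$
G_i=B_ig_i,\qquad X_i=B_ig_i+R_i(g_i),
$$

where the $g_i$ are independent standard Gaussian vectors and the $R_i$ are centered. Put $g=(g_1,\dots,g_m)$, $B=[B_1,\dots,B_m]$ and

$$
\Psi(g)=y+Bg+\sum_iR_i(g_i).
$$

Let $\Pi$ be the orthogonal projector onto the row space of $B$. Denote its rank by $r'\le r$ and its diagonal blocks by $\Pi_{ii}$.

Fix $0<x_-<(1-\varepsilon)/\mu$ and $x_+>(1+\varepsilon)/\mu$ with $\Phi(x_\pm)\le\kappa+\eta/2$. Let $x=x_+$ if $\Pr(\|Bg\|^2\ge\mu)\ge1/2$, and let $x=x_-$ otherwise. With probability at least $1/2$, the vector $\sqrt x\,Bg$ has distance at least $c_0$ from the complement of $\mathcal B$, where $c_0=c_0(\varepsilon,\eta)>0$.

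Put $t=x-1$, and let $D$ be block diagonal with blocks $I+t\Pi_{ii}$. Define

$$
\tilde g=\big(I+(\sqrt x-1)\Pi\big)g,\qquad g'=D^{-1/2}\tilde g .
$$

Then $B\tilde g=\sqrt x\,Bg$, and the covariance of $g'$ is

$$
C=D^{-1/2}(I+t\Pi)D^{-1/2}.
$$

The diagonal blocks of $C$ are identity matrices. The eigenvalues of $D$ and of $I+t\Pi$ lie between $1$ and $x$, so $\|C\|=O(1)$.

We first show that $\Psi(g')$ is close to $\sqrt x\,Bg$. Since $0\preceq\Pi_{ii}\preceq I$, condition (9) gives

$$
\mathbb E\|B(g'-\tilde g)\|^2\le O(1)\sum_i\|B_i\|_F^2\,\|\Pi_{ii}\|^2\le O\Big(\frac\gamma r\Big)\operatorname{tr}\Pi=O(\gamma). \tag{10}
$$

For the remainders we use

$$
\mathbb E\Big\|\sum_iR_i(g_i')\Big\|^2\le\|C\|\sum_i\mathbb E\|R_i(g_i)\|^2=O(\gamma). \tag{11}
$$

The inequality in (11) is the variance form of the Gaussian Hölder inequality of [24], and it has a short direct proof. Treat each coordinate of the $R_i$ separately. Expand it in normalized Hermite tensors, with coefficients $F_{i,q}$ for $q\ge1$. The left side becomes

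$$
\sum_{q\ge1}\sum_{i,j}\langle F_{i,q},C_{ij}^{\otimes q}F_{j,q}\rangle .
$$

The block matrix $[C_{ij}^{\otimes q}]_{i,j}$ is a principal submatrix of $C^{\otimes q}$, and $C^{\otimes q}\preceq\|C\|\,I\otimes C^{\otimes(q-1)}$. The corresponding principal submatrix of the last matrix is $\|C\|I$. This proves (11).

By (9)–(11), $\|\Psi(g')-\sqrt x\,Bg\|_{L^2}=O(\sqrt\gamma)$. For sufficiently small $\gamma$, Markov's inequality gives

$$
\Pr(\Psi(g')\in\mathcal B)\ge\tfrac13. \tag{12}
$$

It remains to return to the law of $g$. Let $L$ be the logarithm of the density of $g'$ with respect to that law. Then $L(g')$ is distributed as

$$
-\tfrac12\ln\det C+\tfrac12g^\top(C-I)g .
$$

Since $\operatorname{tr}(C-I)=0$ and $\ln\det D\le\operatorname{tr}(D-I)=tr'$, its mean is

$$
\tfrac12(\ln\det D-r'\ln x)\le r'\Phi(x)\le(\kappa+\eta/2)r .
$$

Its variance is $\frac12\|C-I\|_F^2=O(\|\Pi\|_F^2)=O(r)$. By Chebyshev's inequality and (12),

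$$
\Pr(\Psi(g)\in\mathcal B)=\mathbb E\big[e^{-L(g')}\mathbf 1\{\Psi(g')\in\mathcal B\}\big]\ge\big(\tfrac13-O(r^{-1/3})\big)e^{-(\kappa+\eta/2)r-r^{2/3}} .
$$

For large $r$, this is at least $e^{-(\kappa+\eta)r}$. ∎

We now apply this to a single chain.

**Proposition 7.** *For every $\eta>0$ there are $T$ and $r_1$, depending only on $\varepsilon$ and $\eta$, with the following property. Let $r\ge r_1$, let $P\in\mathbb R^{d\times r}$, and let $c$ be a chain. Suppose that*

$$
\max_jW_j(c)>4\qquad\text{or}\qquad\operatorname{Col}_c(w)\le r^{-12}.
$$

*Then $\Pr(Y\in\mathcal B)\ge e^{-(\kappa+\eta)r}$ under at least one of the $T+2$ laws of Section 3.2.*

*Proof.* Take $\gamma$ from Proposition 6 with $\eta/2$ in place of $\eta$. Put $K=4\ln T/\kappa$, and choose $T$ so large that

$$
K\ge1,\qquad h^2K\le\gamma,\qquad8\omega_T+8h^2\le\gamma/4. \tag{13}
$$

From now on, implied constants may depend on $T$, and $r$ is large.

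*Step 1: large weights.* A random signed sum $Y$ of vectors of total weight $W$ satisfies $\mathbb E\|Y\|^2=W$ and $\mathbb E\|Y\|^4\le3W^2$. If $W>4$, the Paley–Zygmund inequality gives

$$
\Pr(Y\in\mathcal B)\ge\Pr(\|Y\|^2>W/2)\ge\tfrac1{12}. \tag{14}
$$

A level pattern therefore settles the case $\max_jW_j>4$. We may now assume that $W_j\le4$ for all $j$ and that $\operatorname{Col}_c(w)\le r^{-12}$.

Call a node *heavy* if its weight exceeds $K/r$. By the bound on $\operatorname{Col}_c(w)$, the heavy nodes form an antichain. If their total weight exceeds $4$, then some set $S$ of at most $4r/K+1$ of them has weight exceeding $4$. Apply (14) conditionally on a cut $\mathcal C\supseteq S$. By (6), the cut pattern then gives

$$
\Pr(Y\in\mathcal B)\ge\frac{T^{-4r/K-1}}{12}=\frac{e^{-\kappa r}}{12T},
$$

which is enough. So we may also assume that the heavy nodes have total weight at most $4$. We show that the walk pattern works in this case.

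*Step 2: independent pieces.* Let $\Omega_\alpha=\sum_{\beta\succ\alpha}w_\beta$ be the total weight strictly below $\alpha$, and put

$$
\mathcal A=\{\alpha:\Omega_\alpha>r^{-11}\}.
$$

The set $\mathcal A$ is closed under taking ancestors. Since $\operatorname{Col}_c(w)=\sum_\alpha w_\alpha\Omega_\alpha$, its total weight is at most $1/r$.

Let $\rho$ range over the roots of the subtrees that remain after $\mathcal A$ is deleted. By (8),

$$
Y=y+\sum_\rho X_\rho,\qquad y=\sum_{\alpha\in\mathcal A}\xi_\alpha z_\alpha,\qquad X_\rho=\sum_{\alpha\succeq\rho}\xi_\alpha z_\alpha .
$$

Given $g_{\mathcal A}=(g_\alpha)_{\alpha\in\mathcal A}$, the vector $y$ and the numbers $a_\rho$ are fixed, and the $X_\rho$ are independent and centered. By orthogonality, $\mathbb E\|y\|^2\le1/r$.

Call $\rho$ *tiny* if $w_\rho\le r^{-10}$. For each $\rho$ that is not tiny, put $G_\rho=0$ if $\rho$ is heavy, and $G_\rho=a_\rho g_\rho z_\rho$ otherwise. Given $g_{\mathcal A}$, this is a centered Gaussian vector with mean square at most $h^2K/r\le\gamma/r$.

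At most $4Tr^{10}$ of the roots are not tiny, and each has $\Omega_\rho\le r^{-11}$. Orthogonality, (7) and $W_j\le4$ give

$$
\sum_{\rho\text{ not tiny}}\mathbb E\|X_\rho-a_\rho g_\rho z_\rho\|^2\le4\omega_T+\frac{4T}r .
$$

The terms $a_\rho g_\rho z_\rho$ with heavy $\rho$ have total mean square at most $4h^2$. Hence

$$
\mathbb E\Big[\|y\|^2+\sum_{\rho\text{ not tiny}}\|X_\rho-G_\rho\|^2\Big]\le8\omega_T+8h^2+O(1/r).
$$

By (13) and Markov's inequality, with probability at least $1/2$ over $g_{\mathcal A}$,

$$
\|y\|^2+\sum_{\rho\text{ not tiny}}\mathbb E\big[\|X_\rho-G_\rho\|^2\mid g_{\mathcal A}\big]\le\frac\gamma2+O(1/r). \tag{15}
$$

Fix such a value of $g_{\mathcal A}$. All expectations in the next step are conditional on it.

*Step 3: tiny pieces.* The subtree of a tiny root has total weight at most $2r^{-10}$. Partition these subtrees into $O(r^2)$ groups, each of total weight at most $2r^{-2}$.

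Given the earlier levels, the $\xi_\alpha$ of one level with $\alpha\notin\mathcal A$ are independent, centered and bounded by $2$. Consider any union of the remaining subtrees, of total weight $W$. Bounding the fourth moment level by level gives

$$
\Big\|\sum_\rho X_\rho\Big\|_{L^4}\le3T\sqrt W, \tag{16}
$$

where the sum is over the roots of that union.

Fix one group. Let $S=r\sum_\rho X_\rho$, summed over the group, and let $G$ be a centered Gaussian vector with the covariance of $S$. By (16), $S$ and $G$ have fourth moments $O(1)$, and

$$
\sum_\rho\mathbb E\|rX_\rho\|^3=O(r^3\cdot r^{-5}\cdot r^{-2})=O(r^{-4}).
$$

Let $Z$ be an independent standard Gaussian vector in $\mathbb R^r$. If $|\varphi|\le1$, the function $v\mapsto\mathbb E\varphi(v+Z/r)$ has third derivatives $O(r^3)$ along unit directions, with an absolute implied constant. Replace the summands of $S$ one at a time by Gaussians of the same covariance, as in Lindeberg's argument. It follows that $S+Z/r$ and $G+Z/r$ have total variation distance $O(1/r)$.

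By the Cauchy–Schwarz inequality, a maximal coupling of these two vectors has mean square error $O(r^{-1/2})$. Also, $\mathbb E\|Z/r\|^2=1/r$. The triangle inequality for the quadratic Wasserstein distance then gives a coupling of $S$ and $G$ with

$$
\mathbb E\|S-G\|^2=O(r^{-1/2}).
$$

Use $(S/r,G/r)$ as one pair in Proposition 6, with independent couplings for different groups. Each Gaussian $G/r$ has mean square $O(r^{-2})\le\gamma/r$. The errors of all groups sum to $O(r^{-1/2})$.

Together with (15), this verifies (9) for large $r$. Proposition 6 applies conditionally on $g_{\mathcal A}$, so

$$
\Pr(Y\in\mathcal B)\ge\tfrac12e^{-(\kappa+\eta/2)r}\ge e^{-(\kappa+\eta)r}.\qquad∎
$$

To keep the number of measurements small, we sample the patterns. We recall the standard net theorem.

**Lemma 2** (Blumer, Ehrenfeucht, Haussler and Warmuth [25]). *Consider a family of subsets of a finite probability space, of VC dimension at most $v$, and let $\theta,\delta\in(0,1/2)$. For an absolute constant $C_0$, take at least $C_0\theta^{-1}\big(v\ln(1/\theta)+\ln(1/\delta)\big)$ independent samples. With probability at least $1-\delta$, they meet every set of the family that has probability at least $\theta$.*

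**Theorem 2 (The JL bound is the computational threshold).** *Fix $\varepsilon,\eta\in(0,1)$. There is a randomized polynomial time reduction from 3SAT to unit instances with the following properties.*

*(1) A satisfiable formula always gives a rank-one solvable instance.*

*(2) With probability at least $2/3$, an unsatisfiable formula gives an instance that has no $\varepsilon$-accurate $P\in\mathbb R^{d\times r}$ with*

$$
r\le(1-\eta)\frac{\ln p}{\kappa(\varepsilon)}. \tag{17}
$$

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm finds an $\varepsilon$-accurate projection of dimension (17) for all rank-one solvable instances.*

*Proof.* Choose $\eta'>0$ with $\kappa+2\eta'\le\kappa/(1-\eta)$, and take $T$ from Proposition 7 for $\eta'$. By Lemma 1(1), we may start from a game of large size $N$ whose value is either $1$ or at most $(\log N)^{-13}$. Put

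$$
r=\Big\lceil\frac{3T\ln N}{\eta'}\Big\rceil,\qquad\theta=e^{-(\kappa+\eta')r}.
$$

For each chain and each of the $T+2$ laws, draw $\lceil N^{2T}/\theta\rceil$ independent sign patterns, and output their measurements. For large $N$,

$$
p\le N^{3T}/\theta\le e^{(\kappa+2\eta')r}.
$$

Thus $p$ is polynomial in $N$, and $r\ge(1-\eta)\ln p/\kappa$. Generating the Gaussians to polynomially many bits changes the law of the output by $o(1)$ in total variation.

Statement (1) follows from Proposition 4(1), whichever patterns are drawn.

For (2), a chain has at most $N^{T-1}$ terminal nodes. By (5), $\|Y\|^2$ is a linear function of $ff^\top$. Each set $\{f:Y\in\mathcal B\}$ is therefore a union of two halfspaces in at most $N^{2T-2}$ variables. As $P$ varies, these sets form a family of VC dimension $O(N^{2T-2})$.

Apply Lemma 2 with $\delta=2^{-N}$, and take a union bound over chains and laws. With probability $1-o(1)$, each sample meets every such set that has probability at least $\theta$ under its law.

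Suppose that this event occurs, that $\operatorname{val}(\mathcal G)\le(\log N)^{-13}$, and that some $P\in\mathbb R^{d\times r}$ is $\varepsilon$-accurate. Then $\Pr(Y\in\mathcal B)<\theta$ for every chain and every law. By Proposition 7, every question has weight at most $4$, and every chain has $\operatorname{Col}_c(w)>r^{-12}$. Proposition 4(2) gives

$$
r^{-12}<8T^2(\log N)^{-13}.
$$

This is false for large $N$, because $r=O(\log N)$. Smaller dimensions are excluded as well, since zero columns can be appended to $P$.

The last assertion follows because $\varepsilon$-accuracy can be checked in polynomial time. ∎

By Proposition 2(2), the constant $1/\kappa(\varepsilon)$ in (17) cannot be increased for any $\varepsilon\in(0,1)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.3 Near-isometric linear embeddings

For a set $X$ of $n$ points in Euclidean space, let $k_\varepsilon(X)$ be the least $r$ for which some linear map $L$ into $\mathbb R^r$ satisfies

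$$
(1-\varepsilon)\|x-x'\|^2\le\|L(x-x')\|^2\le(1+\varepsilon)\|x-x'\|^2\qquad\text{for all }x,x'\in X. \tag{18}
$$

This is the rank minimization problem behind [11,12]. A Gaussian projection achieves dimension $(2+o(1))\ln n/\kappa(\varepsilon)$, and hence gives an $O(\log n)$ approximation.

**Theorem 3.** *Fix $\varepsilon,\eta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm distinguishes*

$$
k_\varepsilon(X)\le2\qquad\text{from}\qquad k_\varepsilon(X)\ge(1-\eta)\frac{\ln n}{\kappa(\varepsilon)}.
$$

*Proof.* Choose $\varepsilon'\in(\varepsilon,1)$ with $(1-\eta/2)/\kappa(\varepsilon')>(1-\eta)/\kappa(\varepsilon)$. Take an instance from Theorem 2 for $\varepsilon'$ and $\eta/2$, and let $\zeta>0$ be a small constant.

In the satisfiable case, the vector $x$ of Proposition 4(1) gives a solution $U=xx^\top$ of

$$
U\succeq0,\qquad\operatorname{tr}U\le d,\qquad\tau_i^\top U\tau_i=1\quad(1\le i\le p).
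$$

Solve this system approximately, add a small multiple of the identity, and compute an approximate factorization. In polynomial time, we either learn that the formula is unsatisfiable or obtain an invertible rational matrix $R$ with $\big|\|R\tau_i\|^2-1\big|\le\zeta$ for all $i$.

In the second case, let $X\subset\mathbb R^{1+d}$ consist of the $n=2p$ points $(i\Lambda,0)$ and $(i\Lambda,R\tau_i)$, where $\Lambda$ is a large constant.

Suppose that the formula is satisfiable, and consider $L(t,v)=(t,x^\top R^{-1}v)$. It multiplies squared distances within a pair by $1+O(\zeta)$, and squared distances between different pairs by $1+O(\Lambda^{-2})$. Hence $k_\varepsilon(X)\le2$.

Conversely, let $L$ satisfy (18). For small $\zeta$, the map $\tau\mapsto L(0,R\tau)$ is $\varepsilon'$-accurate for the unit instance. If the formula is unsatisfiable, Theorem 2(2) therefore gives the stated lower bound on $k_\varepsilon(X)$ for large $n$. ∎

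## 5 Conclusion

In this paper, the polynomial time approximability of the RCLSSDP arising from the SDPP has been determined for two error measures. The threshold relative residual in dimension $r$ is $2/(r+2)$, and the threshold dimension for uniform relative error $\varepsilon$ is $\ln p/\kappa(\varepsilon)$ to leading order. Convex relaxation followed by random projection attains both, and both lower bounds hold when an exact one-dimensional projection exists. Under the stated complexity assumptions, no polynomial time penalty, difference-of-convex or factorization method has a better guarantee on all instances.

These are worst-case statements, so they are consistent with the gains on image data reported in [2]. They show that a proof of such gains must use more about the data than the existence of a good low rank solution. We leave two questions open: whether the reduction in Theorem 2 can be made deterministic, and whether the NP-hardness in Theorem 1 extends to $r=p^{\Omega(1)}$.
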